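# Tight bound on the complexity of Policy Iteration with small improvement sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy Iteration (PI) is a standard method for solving Markov Decision Processes (MDPs), but it can take exponentially many steps. The upper bounds of Mansour & Singh and of Hollanders, Gerencsér, Delvenne & Jungers both use the fact that few policies have few improvable states. In particular, with a bounded number of actions per state, a run in which at most $d$ of the $n$ states are improvable at any one time has $O(n^d)$ steps. We ask whether an actual MDP can come close to this count, and we show that it can. With three actions per state, Howard's PI can take $\lfloor (n-1)/(2d)\rfloor^d$ steps without ever meeting more than $d$ improvable states, so the worst case is $\Theta(n^d)$ for every fixed $d$. With two actions we obtain $\Omega(n^{\lceil d/2\rceil})$ steps, but the count is no longer always tight: for $d=2$ we improve it from $O(n^2)$ to $O(n^{3/2})$. The order-regular relaxation of this last case contains the halving problem for pseudolines.

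## 1 Introduction

Markov Decision Processes (MDPs) model sequential decisions under uncertainty [Put94]. In each of $n$ states, a controller picks one of at most $k$ actions, collects a reward and moves to a random state. A policy fixes one action per state, and the goal is to find a policy with the largest long-term reward. We treat $k$ as a constant.

Policy Iteration (PI) [How60] evaluates the current policy, switches every state in which a better action is available, and repeats. It is strongly polynomial for a fixed discount factor [Ye11]. In general it can need exponentially many steps, as shown by Fearnley [Fea10] following Friedmann [Fri09], and in [HDJ12] for discounted rewards. Zhong & Ye recently proved the same for deterministic MDPs with two actions [ZY26]. From above, Mansour & Singh [MS99] gave an $O(k^n/n)$ bound, which Hollanders, Gerencsér, Delvenne & Jungers [HGDJ14] sharpened to $(\frac{k}{k-1}+o(1))\,k^n/n$.

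Both upper bounds treat policies with few improvable states separately. In [HGDJ14], a dimension argument shows that at most $\binom nj(k-1)^j$ visited policies have exactly $j$ improvable states. This gives a guarantee that is of interest in itself: if PI never changes more than $d$ states in one step, then it stops after $O(n^d)$ steps. We call the largest number of improvable states along a run its *width*, and we ask how long a run of width $d$ can really be.

To our knowledge this question has not been studied. For $d=1$, a run of $n(k-1)$ steps appears in [ACD+20]. For larger $d$, placing an exponential construction on $d$ states gives $2^{\Omega(d)}$ steps. This leaves open whether a bound of the form $f(d)\cdot\mathrm{poly}(n)$ holds.

We show in Section 4, using a tool from Section 3, that the exponent $d$ is attained for every $k\ge 3$. The instances are discounted MDPs, and PI always selects the action of largest gain. In Section 5 we turn to $k=2$. There the exponent still grows linearly with $d$, but runs of width two are polynomially shorter than the count allows. Section 6 shows how far the known combinatorial condition on two-action runs can lead.

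Our construction borrows two ideas. As in the Klee–Minty cube [KM72], the parity of one part of the policy reverses the preferences of the next part. As in [Fri09, Fea10], a valuable switch is postponed by offering a stream of minor ones. The new difficulty is to advance, postpone and reset a digit with $\Theta(n/d)$ values while only one of its states is improvable.

## 2 Problem statement

**Definition 1 (Markov Decision Process).** Each action $a$ of a state $s$ has a reward $r(s,a)$ and a row vector $P(s,a)$ of transition probabilities. Given a discount factor $\gamma\in(0,1)$, let
$$Q_{s,a}(v)=r(s,a)+\gamma P(s,a)\,v .$$
The *value* $v^\pi$ of a policy $\pi$ is the unique solution of $v(s)=Q_{s,\pi(s)}(v)$ for all $s$. We write $\pi\prec\pi'$ if $v^\pi\le v^{\pi'}$ and $v^\pi\ne v^{\pi'}$.

**Definition 2 (Improvement set).** The *gain* of $(s,a)$ at $\pi$ is $Q_{s,a}(v^\pi)-v^\pi(s)$. The *improvement set* $T^\pi$ consists of the pairs with positive gain. These are exactly the single switches that lead to a policy $\pi'\succ\pi$. The states that occur in $T^\pi$ form the set $S^\pi$ of *improvement states*.

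**Definition 3 (PI-sequence).** A *PI-sequence* with $K$ steps is a sequence $\pi_0,\dots,\pi_K$ in which $\pi_{i+1}$ arises from $\pi_i$ by switching every state of $S^{\pi_i}\neq\emptyset$ to an action of positive gain, and in which $S^{\pi_K}=\emptyset$. It follows *Howard's rule* if each switch selects an action of largest gain in its state. Its *width* is $\max_i|S^{\pi_i}|$.

**Problem 1.** Find the largest number of steps $L_k(n,d)$ of a PI-sequence of width at most $d$, over all MDPs with $n$ states and at most $k$ actions per state.

The function $L_k(n,d)$ is nondecreasing in all three parameters, since we can add isolated states with one action. We use two known properties of PI-sequences.

**Proposition 1** (Proposition 3 in [HGDJ14]). *If $\pi\prec\pi'$, then some $s\in S^\pi$ satisfies $\pi(s)\ne\pi'(s)$ and $(s,\pi(s))\notin T^{\pi'}$.*

**Proposition 2** (Proposition 5 in [HGDJ14]). *For every set $S$ of states, at most $(k-1)^{|S|}$ policies of a PI-sequence have $S^\pi=S$.*

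Summing over $S$ gives, for $k\ge2$ and $1\le d\le n$,
$$L_k(n,d)\ \le\ \sum_{j=1}^d\binom nj(k-1)^j\ \le\ \Big(\frac{e(k-1)n}{d}\Big)^d. \tag{1}$$

## 3 Building MDPs from affine functions

Suppose that we prescribe the functions $Q_{s,a}$ on $N$ states, and that each is affine with nonnegative coefficients of sum less than $1$. They then come from a discounted MDP with $N+1$ states. Indeed, choose $\gamma<1$ above all the sums, divide the coefficients by $\gamma$, and send the remaining probability to an absorbing state of reward $0$.

We will also need negative coefficients, which the following change of variables provides.

**Definition 4 (Admissible system).** Give each of $N$ states $s$ a weight $\omega_s>0$, and each action $a$ of $s$ an affine function $f_{s,a}$ on $\mathbb R^N$. For $f_{s,a}(z)=b+\sum_t c_tz_t$, put
$$\hat c_t=c_t\,\omega_s/\omega_t,\qquad \sigma=1-\sum_t\hat c_t .$$
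The system is *admissible* if every action satisfies $\sigma>0$ and $\hat c_t\ge-\sigma/(2N)$ for all $t$.

**Lemma 1.** *In an admissible system, the equations $z_s=f_{s,\pi(s)}(z)$ have a unique solution $z^\pi$ for every policy $\pi$. Moreover, for any numbers $\theta_{s,a}\in(0,1]$, there is a discounted MDP on the same states and actions, with one extra absorbing state, in which the gain of $(s,a)$ at any $\pi$ is*
$$\theta_{s,a}\,\omega_s\,\big(f_{s,a}(z^\pi)-z^\pi_s\big).$$

*Proof.* Let $B=\frac1N\sum_t\omega_tz_t$ and $v(s)=\omega_sz_s+B$. Then $B=\frac1{2N}\sum_tv(t)$, so the map $z\mapsto v$ is invertible. We have
$$\omega_s\big(f_{s,a}(z)-z_s\big)=\omega_sb+\sum_t\Big(\hat c_t+\frac\sigma{2N}\Big)v(t)-v(s).$$
The coefficients in parentheses are nonnegative and sum to $1-\sigma/2$. Hence
$$Q_{s,a}(v)=v(s)+\theta_{s,a}\,\omega_s\big(f_{s,a}(z)-z_s\big)$$
has nonnegative coefficients of sum $1-\theta_{s,a}\sigma/2<1$, and these functions define a discounted MDP. Its equations for $v^\pi$ are equivalent to those for $z^\pi$, which gives both claims. ∎

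## 4 Main result: the count is tight with three actions

**Theorem 1.** *For every $d\ge1$ and every even $m\ge2$, there is a discounted MDP with $md+1$ states and at most three actions per state on which Howard's rule produces a PI-sequence of width at most $d$ with at least $(m/2)^d$ steps. Consequently, for $k\ge3$ and $1\le d\le n$,*
$$\Big\lfloor\frac{n-1}{2d}\Big\rfloor^d\ \le\ L_k(n,d)\ \le\ \Big(\frac{e(k-1)n}{d}\Big)^d .$$
*In particular, $L_k(n,d)=\Theta(n^d)$ for fixed $d$ and fixed $k\ge3$.*

The MDP consists of $d$ paths of $m$ states, called *levels*. On each path, an initial segment of states walks to the left end and the other states walk to the right end. Whichever end is better, only one state profits from turning around, and it lies at the boundary between the two groups. The position of this boundary is a digit of a counter. A third action lets the boundary state wait while the later digits are running.

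### The counter

**Definition 5 (Configuration).** The *head* $h$ of a vector $p\in\{0,\dots,m\}^d$ is the first index for which $p_h$ is even, with $h=d+1$ if there is none. We call $p$ a *configuration* if $p_\ell=0$ for all $\ell>h+1$. A level $\ell\in\{1,\dots,d\}$ is

- *rising* if $\ell\le h$ and $p_\ell<m$;
- *falling* if $\ell=h+1$ and $p_\ell>0$.

In both cases the level is *active*. The last active level is the *mover*. The *successor* of $p$ is obtained by adding $1$ to the entry of the mover if it is rising, and subtracting $1$ if it is falling.

Note that a falling level is always the mover, and that an inactive level has $p_\ell\in\{0,m\}$.

**Lemma 2.** *The successor of a configuration is a configuration. Starting from $p=0$, the counter reaches a configuration without active levels, and it takes at least $(m/2)^d$ steps to do so.*

*Proof.* All levels before $h$ are rising, so the mover is $h+1$, $h$ or $h-1$. The new head is then $h$, $h+1$ or $h-1$, respectively. In the last two cases, $p_\ell=0$ for all $\ell>h$. Thus the successor is a configuration in all three cases.

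Suppose that the last $i$ entries are zero and all earlier entries are odd. We show by induction that the last $i$ levels run for some number $U_i$ of steps and end at $(m,0,\dots,0)$, where they are inactive. Clearly $U_1=m$. For $i\ge2$, the following happens $m/2$ times:

1. The first of these levels rises to an odd value.
2. The later levels run for $U_{i-1}$ steps.
3. The first level rises to an even value.
4. The next level falls from $m$ to $0$.

Hence $U_i=\frac m2(U_{i-1}+m+2)$, and $U_d\ge(m/2)^d$. ∎

### The MDP

There are $N=md$ states $(\ell,j)$, with $1\le\ell\le d$ and $1\le j\le m$, and one variable $z_{\ell,j}$ for each of them. We define the following affine functions of these variables:
$$u_\ell=\sum_{j=1}^m(-1)^{j+1}z_{\ell,j},\qquad \chi=1+2\sum_{\ell=1}^d(-1)^\ell u_\ell,$$
$$z_{1,0}=1,\qquad z_{\ell,0}=2u_{\ell-1}-1\ \ (\ell\ge2),\qquad z_{\ell,m+1}=0,\qquad z_{d+1,1}=0 .$$
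For $\ell<d$, we also set
$$G_{\ell,j}=\begin{cases}-z_{\ell+1,1}&\text{if $j$ is odd,}\\ 2-2z_{\ell+1,m}-z_{\ell+2,1}&\text{if $j$ is even,}\end{cases}
\qquad \beta_{\ell,j}=2G_{\ell,j}-4+3(-1)^{\ell+j}\chi .$$
The function $\chi$ will change sign at every step, and $G_{\ell,j}$ will detect whether a later level is active.

Let $\varepsilon>0$ be small. Put $\kappa_\ell=\varepsilon^{d-\ell}$ and $\delta=\kappa_0=\varepsilon^d$, and let $\varphi(x)=(1-\delta)(x+2)-2$. The actions of state $(\ell,j)$ are *left*, *right* and, if $\ell<d$, *wait*:
$$f_{\mathsf L}=\varphi(z_{\ell,j-1}),\qquad f_{\mathsf R}=\varphi(z_{\ell,j+1}),\qquad f_{\mathsf W}=\tfrac34(z_{\ell,j-1}-1)+\kappa_\ell\,\beta_{\ell,j}.$$
All limits below are for $\varepsilon\to0$ with $m$ and $d$ fixed.

Take the weights $\omega_{\ell,j}=(8N)^{-\ell}$. The system is admissible for small $\varepsilon$, for the following reasons.

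- For $\mathsf R$, and for $\mathsf L$ with $j>1$, there is at most one nonzero $\hat c_t$, and it equals $1-\delta$.
- For $\mathsf W$ with $j>1$, one $\hat c_t$ tends to $3/4$ and the others tend to $0$.
- For $\mathsf L$ and $\mathsf W$ with $j=1$, the limits of the $\hat c_t$ have absolute value at most $1/(4N)$. They sum to $0$ because $m$ is even, so $\sigma\to1$.

We apply Lemma 1 with $\theta=\delta$ for the actions $\mathsf L$ and $\theta=1$ for all others. This defines the MDP.

### The policies

Let $p$ be a configuration and put $\tau_\ell=\sum_{i>\ell}p_i$. The *front* of a rising level $\ell$ is the state $(\ell,p_\ell+1)$. The front of a falling level $\ell$ is $(\ell,p_\ell)$.

**Definition 6 (Policy of a configuration).** The policy $\pi^p$ plays $\mathsf L$ at $(\ell,j)$ if $j\le p_\ell$. It plays $\mathsf W$ at the front of every rising level with $\tau_\ell$ odd. It plays $\mathsf R$ everywhere else.

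Table 1 shows an example.

| $p$ | (0,0) | (1,0) | (1,1) | (1,2) | (2,2) | (2,1) | (2,0) |
|---|---|---|---|---|---|---|---|
| level 1 | RR | LR | LW | LR | LL | LL | LL |
| level 2 | RR | RR | LR | LL | LL | LR | RR |

*Table 1: The PI-sequence for $d=m=2$.*

We will see that the solution of the equations of $\pi^p$ is close to the point $\bar z$ given by
$$\bar z_{\ell,j}=\begin{cases}1&\text{if } j\le p_\ell\text{ and }\ell\le h,\\ -1&\text{if } j\le p_\ell\text{ and }\ell=h+1,\\ 0&\text{if } j>p_\ell,\end{cases}\qquad 1\le j\le m .$$

**Lemma 3.** *The following holds at $\bar z$.*

(a) *The left end $\bar z_{\ell,0}$ equals $1$ for $\ell\le h$, equals $-1$ for $\ell=h+1$, and is at most $-1$ for $\ell>h+1$.*

(b) *Let $(\ell,j)$ be the front of a rising level $\ell<d$. If $\tau_\ell$ is even and $\ell$ is not the mover, then $\beta_{\ell,j}\ge1$. Otherwise $\beta_{\ell,j}\le-1$.*

*Proof.* We have $u_\ell=1$ for $\ell<h$, and $u_{h+1}=-1$ if $p_{h+1}$ is odd. All other $u_\ell$ vanish. This gives (a).

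Since $1+2\sum_{\ell<h}(-1)^\ell=(-1)^{h-1}$, it also gives $\chi=(-1)^{p_1+\dots+p_d}$. In (b), the entries $p_1,\dots,p_{\ell-1}$ are odd and $j=p_\ell+1$. Therefore
$$\beta_{\ell,j}=2G_{\ell,j}-4+3(-1)^{\tau_\ell}.$$
It suffices to show that $G_{\ell,j}\in\{0,1,2,3\}$, with $G_{\ell,j}=0$ exactly when $\ell$ is the mover. There are three cases.

- If $j$ is odd, then $\ell=h$. Here $G_{\ell,j}$ is $1$ if level $h+1$ is falling and $0$ otherwise.
- If $j$ is even and $p_{\ell+1}<m$, then level $\ell+1$ is rising, and $G_{\ell,j}=2-\bar z_{\ell+2,1}\in\{1,2,3\}$.
- If $j$ is even and $p_{\ell+1}=m$, then $h=\ell+1$ and level $h$ is inactive. Again $G_{\ell,j}$ is $1$ if there is a falling level $h+1$ and $0$ otherwise. ∎

The next proposition lists all improving actions.

**Proposition 3.** *Let $\varepsilon$ be small enough, let $p$ be a configuration and let $z=z^{\pi^p}$. Every difference $f_{s,a}(z)-z_s$ with $a\ne\pi^p(s)$ is negative, with the following exceptions.*

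(i) *At the front of a falling level, the difference for $\mathsf R$ tends to $1$.*

(ii) *At the front of a rising level, the difference for $\mathsf L$ tends to $1$.*

(iii) *At the front of a rising level $\ell$ other than the mover, the difference for the unplayed action among $\mathsf R,\mathsf W$ is at least $\kappa_\ell/2$.*

*Proof.* There are finitely many configurations, so we may fix $p$. We first estimate $z$ and then examine the actions.

**The values.** At $\varepsilon=0$, the equations of $\pi^p$ can be solved level by level. By Lemma 3(a), their unique solution is $\bar z$. The coefficients are continuous in $\varepsilon$, so $z\to\bar z$.

We claim that $z_{\ell,0}=\bar z_{\ell,0}+O(\kappa_{\ell-1})$ for all $\ell$. This is clear for $\ell=1$. Suppose it holds for some $\ell<d$. The states of level $\ell$ that play $\mathsf L$ have $z_{\ell,j}=z_{\ell,0}+O(\delta)$, and those that play $\mathsf R$ have $z_{\ell,j}=O(\delta)$. If the level is rising, then $\delta\le\kappa_{\ell-1}=\varepsilon\kappa_\ell$ shows that at its front $(\ell,j)$,
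$$f_{\mathsf W}(z)=\kappa_\ell\big(\beta_{\ell,j}(\bar z)+o(1)\big),\qquad f_{\mathsf R}(z)=o(\kappa_\ell). \tag{2}$$
Thus every variable of level $\ell$ is within $O(\kappa_\ell)$ of its limit, which proves the claim for $\ell+1$.

**Fronts of rising levels.** Here $z_{\ell,j}\to0$ and $f_{\mathsf L}(z)\to1$, which is (ii). If $\ell$ is the mover, then all later entries of $p$ are $0$ or $m$. So $\tau_\ell$ is even and $\mathsf R$ is played. By (2) and Lemma 3(b), the action $\mathsf W$, if present, is strictly worse. If $\ell$ is not the mover, the same two facts give (iii), whether $\tau_\ell$ is even or odd.

**The action $\mathsf W$ at the other states.** Its difference tends to $\frac34(\bar z_{\ell,j-1}-1)-\bar z_{\ell,j}$. The pair $(\bar z_{\ell,j-1},\bar z_{\ell,j})$ is $(1,1)$, $(-1,-1)$ or $(x,0)$ with $x\le0$. The limit is at most $-1/2$ in each case.

**Turning around at the other states.** The map $\varphi$ is increasing, and $\varphi(\varphi(x))<x$ for $x>-2$. For small $\varepsilon$, all $N$ variables exceed $-2$.

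- If $j<p_\ell$, then $f_{\mathsf R}(z)=\varphi(\varphi(z_{\ell,j}))<z_{\ell,j}$.
- If $j=p_\ell$, the difference for $\mathsf R$ tends to $-\bar z_{\ell,j}$. This is $1$ on a falling level, which is (i), and $-1$ otherwise.
- If $j=p_\ell+1$, then $\ell>h$, since the level is not rising. By Lemma 3(a), the difference for $\mathsf L$ tends to $\bar z_{\ell,j-1}\le-1$.
- If $j>p_\ell+1$, then $z_{\ell,j-1}\le\varphi(z_{\ell,j})$. This is an equality when $(\ell,j-1)$ plays $\mathsf R$, and it follows from (iii) when that state plays $\mathsf W$. Hence $f_{\mathsf L}(z)\le\varphi(\varphi(z_{\ell,j}))<z_{\ell,j}$. ∎

*Proof of Theorem 1.* By Lemma 1 and Proposition 3, the improvement states of $\pi^p$ are the fronts of the active levels. There are at most $d$ of them.

The front of the mover has a single improving action, namely $\mathsf L$ if the level is rising and $\mathsf R$ if it is falling. Any other front $s$, on a level $\ell$, has two improving actions. The gain of $\mathsf L$ is $\omega_s\delta(1+o(1))$, and the gain of the other one is at least $\omega_s\kappa_\ell/2$. Since $\delta=o(\kappa_\ell)$, Howard's rule exchanges $\mathsf R$ and $\mathsf W$ at $s$.

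We check that the resulting policy is $\pi^{p'}$, where $p'$ is the successor of $p$. On a level $\ell$ before the mover, $p_1,\dots,p_\ell$ are unchanged. The level is therefore rising for $p'$ exactly when it is rising for $p$, while $\tau_\ell$ changes parity. This matches the exchange of $\mathsf R$ and $\mathsf W$. On the mover and on all later levels, $\tau_\ell$ is even for both $p$ and $p'$. No state of these levels waits, and only the front of the mover changes.

Started at the policy of $p=0$, PI thus follows the counter until no level is active, and Lemma 2 gives the number of steps. For the lower bound on $L_k(n,d)$, take $m=2\lfloor(n-1)/(2d)\rfloor$; there is nothing to prove if this is $0$. The upper bound is (1). ∎

## 5 The case of two actions

We first transfer Theorem 1 to $k=2$, at the price of doubling the width. The device is a two-state version of the cycle gadget of [Fri09].

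**Theorem 2.** *Let $D=\lceil d/2\rceil$. Then $L_2(n,d)\ge\big\lfloor\frac{n-1}{4D}\big\rfloor^{D}$.*

*Proof.* Fix the MDP of Theorem 1 with $D$ levels. For each state $s$ with three actions, write $Q_{\mathsf L},Q_{\mathsf R},Q_{\mathsf W}$ for its functions $Q_{s,a}$, and add a new state $s'$. For a small $\eta>0$, give $s$ and $s'$ the following two actions each:

| | open | closed |
|---|---|---|
| $s$ | $Q_{\mathsf R}(v)$ | $(1-\eta)\,v(s')+\eta\,Q_{\mathsf L}(v)$ |
| $s'$ | $Q_{\mathsf W}(v)$ | $(1-\eta)\,v(s)+\eta\,Q_{\mathsf L}(v)$ |

By the first paragraph of Section 3, this is a discounted MDP with at most $2mD+1$ states. We represent $\mathsf R$, $\mathsf W$ and $\mathsf L$ by the choices (open, closed), (closed, open) and (closed, closed) at $(s,s')$.

After eliminating $v(s')$, the equation of $s$ sets $v(s)$ equal to $Q_{\mathsf R}(v)$, to $(1-\eta)Q_{\mathsf W}(v)+\eta Q_{\mathsf L}(v)$ or to $Q_{\mathsf L}(v)$, respectively. As $\eta\to0$, the values of the old states therefore tend to their old values, and $g_a=Q_a(v)-v(s)$ tends to the old gain of $a$. With $\eta'=1-(1-\eta)^2$, the new gains are:

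| represented action | gain of switching $s$ | gain of switching $s'$ |
|---|---|---|
| $\mathsf R$ | $\eta' g_{\mathsf L}$ | $g_{\mathsf W}-\eta g_{\mathsf L}$ |
| $\mathsf W$ | $g_{\mathsf R}$ | $\eta'(g_{\mathsf L}-g_{\mathsf W})$ |
| $\mathsf L$ | $g_{\mathsf R}$ | $g_{\mathsf W}$ |

Along the old run, the played action has gain zero, and all other gains are nonzero with the signs given by Proposition 3. For small $\eta$, this determines every switch.

At a front other than that of the mover, both $s$ and $s'$ switch, which exchanges $\mathsf R$ and $\mathsf W$. At the front of the mover, only $s$ switches, which exchanges $\mathsf R$ and $\mathsf L$. No other pair switches, and the states of level $D$ behave as before.

The old run is thus reproduced step by step, with width at most $2(D-1)+1\le d$. It remains to take $m=2\lfloor(n-1)/(4D)\rfloor$. ∎

**Corollary 1.** *For every fixed $k\ge2$, we have $\log L_k(n,d)=\Theta\big(d\log(2n/d)\big)$, uniformly for $n\ge16$ and $1\le d\le n$. In particular, no bound of the form $f(d)\cdot\mathrm{poly}(n)$ holds.*

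*Proof.* The upper bound is (1). For $d\le n/16$, Theorem 2 gives $L_k(n,d)\ge(n/(8d))^{d/2}$. For larger $d$, monotonicity gives $\log L_k(n,d)=\Omega(n)$. ∎

We now show that some loss in passing to two actions is unavoidable. The proof uses only the following condition, due to Hansen & Zwick [Han12]; see also [GHDJ14].

**Definition 7 (Order-regular sequence).** Let $\pi_0,\dots,\pi_K\in\{0,1\}^n$, and let $S_i\neq\emptyset$ be the set of coordinates changed in step $i$, from $\pi_i$ to $\pi_{i+1}$. The sequence is *order-regular* if for all $0\le i<j<K$ there is a coordinate $s$, called a *witness*, such that
$$\pi_i(s)\ne\pi_{i+1}(s)=\pi_j(s)=\pi_{j+1}(s).$$
Its width is $\max_i|S_i|$.

By Proposition 1, every PI-sequence with $k=2$ is order-regular.

**Theorem 3.** *An order-regular sequence of width at most $2$ has at most $\sqrt6\,n^{3/2}+n$ steps. Hence $L_2(n,2)=O(n^{3/2})$, whereas $L_3(n,2)=\Theta(n^2)$.*

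*Proof.* A witness for $i<j$ lies in $S_i\setminus S_j$, so the sets $S_i$ are distinct. In particular, at most $n$ steps change a single coordinate. Let $K'$ be the number of steps that change two. We first use these steps to order the actions, and then we count them.

**Ordering the actions.** We build a directed graph on the $2n$ pairs $(s,a)$. For every step $i$ with $S_i=\{s,t\}$, we add the two arcs
$$(s,\pi_i(s))\to(t,\pi_{i+1}(t)),\qquad (t,\pi_i(t))\to(s,\pi_{i+1}(s)).$$
These $2K'$ arcs are distinct.

Say that a pair is *used* in step $j$ if it is played by $\pi_j$ or by $\pi_{j+1}$, and *kept* if it is played by both. Consider an arc from a step $i<j$. If its tail is used in step $j$, then the coordinate of the tail is not a witness for $i<j$. The other coordinate must be one, so the head of the arc is kept in step $j$. Kept pairs are used. Hence a nonempty path of arcs from steps before $j$ that starts at a used pair ends at a kept pair.

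Suppose that the graph has a directed cycle, and let $j$ be the last step that contributes an arc to it. Follow the cycle from the head of such an arc to the next tail of an arc from step $j$. This path starts at a pair adopted in step $j$ and ends at a pair abandoned in step $j$. It is therefore nonempty, its first pair is used, and its last pair is not kept. This is a contradiction, so the graph is acyclic.

**Counting the arcs.** Number the pairs by $\rho(s,a)\in\{1,\dots,2n\}$, bijectively and so that $\rho$ increases along every arc. Call this increase the *length* of the arc, and let $\Phi(\pi)=\sum_s\rho(s,\pi(s))$.

A step that changes two coordinates raises $\Phi$ by the total length of its two arcs. A step that changes one coordinate lowers $\Phi$ by at most $2n$. Since $\Phi$ is a sum of $n$ distinct numbers from $\{1,\dots,2n\}$, we have $\Phi(\pi_K)-\Phi(\pi_0)\le n^2$. The total length of all arcs is therefore at most $3n^2$.

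For any $x>0$, at most $2nx$ arcs have length at most $x$, and at most $3n^2/x$ arcs are longer. Taking $x=\sqrt{3n/2}$ gives $2K'\le2\sqrt6\,n^{3/2}$. ∎

## 6 Limits of the order-regular relaxation

Theorems 2 and 3 do not determine the exponent of $L_2(n,d)$. In this section we show that order-regularity alone cannot bring the upper bound down to Theorem 2 for $d=2$ or for $d\ge4$. We do not claim that the sequences below come from MDPs.

The division into short and long arcs in Theorem 3 is borrowed from the classical $O(n^{3/2})$ bound on halving lines [Lov71, ELSS73], and the two problems are directly related. A simple arrangement of $n=2r$ pseudolines can be described by $n$ wires in positions $1,\dots,n$, from bottom to top, together with a sequence of swaps of adjacent wires in which every pair is swapped exactly once. A *halving crossing* is a swap of positions $r$ and $r+1$.

**Proposition 4.** *A simple arrangement of $n$ pseudolines with $K$ halving crossings yields an order-regular sequence in $\{0,1\}^n$ of width $2$ with $K$ steps.*

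*Proof.* Record the indicator vector of the top $r$ wires at the start and after each halving crossing. Suppose that wire $s$ goes up and wire $t$ goes down in step $i$. From then on, $s$ stays above $t$. At a later halving crossing, they cannot occupy positions $r+1$ and $r$ together, since they would be swapped twice. So either $s$ is above position $r+1$ or $t$ is below position $r$. That wire is a witness. ∎

There are simple arrangements with $\Omega(n^{\log26/\log13})$ halving crossings [Hal26]. The longest order-regular sequence of width two therefore has between $\Omega(n^{1.27})$ and $O(n^{3/2})$ steps.

For larger widths, the relaxation comes within a factor $O(n)$ of (1). As in [SS05, GHDJ14], we use coordinates that oscillate for a while and then settle.

**Proposition 5.** *For every fixed $d\ge3$, there are order-regular sequences in $\{0,1\}^n$ of width $d$ with $\Omega(n^{d-1})$ steps.*

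*Proof.* Let $c=d-1$ and let $m$ be even. A *register* consists of $m$ spare bits and $c$ blocks of $2c^2m$ bits. It stores a vector $y\in\mathbb N^c$ in unary: block $b$ consists of $y_b$ ones followed by zeros.

A *station* is a vector whose first $c-1$ entries lie in $\{2c,4c,\dots,2cm\}$ and whose entries sum to $2c^2m$. List the $m^{c-1}$ stations along a Hamiltonian path of this grid. From one station to the next, one entry increases by $2c$ and another decreases by $2c$.

A register performs two operations, each lasting $4c+m$ steps.

- It *blinks* at a station $y$ by flipping bit $y_b+1$ of every block $b$ in each step. These bits are set in odd steps and cleared in even steps.
- It *moves* to the next station by flipping one bit per step. During the first $4c$ steps, it raises the increasing entry in odd steps and lowers the decreasing entry in even steps. It then flips each spare bit once.

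We use two registers, both starting at the first station. In each *phase* one of them blinks while the other moves, and they exchange roles after every phase until both reach the last station. The width is $c+1=d$. There are $O(m)$ coordinates and $\Omega(m^c)$ steps.

Consider steps $i<j$, and suppose that register $X$ blinks at $y$ during step $i$.

**Same phase.** The bit flipped by the moving register in step $i$ is a witness.

**Next phase.** If $i$ is an odd step of its phase, that same bit is a witness, because it is not among the bits that blink next. If $i$ is an even step, it clears the blinking bits of $X$. The one in the block that $X$ lowers next stays at $0$ during that move, so it is a witness.

**Later phases.** The two vectors stored in $X$ before and after step $j$ are within $1$, entrywise, of a common point $y'$. This point is either a later station or lies on the segment between two consecutive later stations. Some entry of $y'-y$ has absolute value at least $2c$, and the entries of $y'-y$ sum to $0$. So one entry is at least $2$ and another is at most $-2$. Of the bits that blinked in step $i$, one therefore equals $1$ and another equals $0$ on both sides of step $j$. One of these two is a witness. ∎

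## 7 Summary

We have studied how long PI can run when at most $d$ states are improvable at a time. With three or more actions, Theorem 1 shows that the answer is $\Theta(n^d)$, so the count of small improvement sets in [HGDJ14] has the right exponent on actual MDPs. With two actions, Theorem 2 gives $\Omega(n^{\lceil d/2\rceil})$ steps, and Theorem 3 improves the count to $O(n^{3/2})$ at width two.

The exact exponent for two actions remains open for every $d\ge2$. Propositions 4 and 5 show that if Theorem 2 is tight for $d=2$ or for some $d\ge4$, then a proof must use more than order-regularity.
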